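# Beyond Local Search: A Convex Program for Amplified Matrix Factorization in Multi-Epoch Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise and amplification by subsampling both reduce the error of differentially private training. Without amplification, the best correlation solves a convex program. With amplification, it has been sought by gradient descent through a Monte Carlo accountant, or by tuning one-parameter families such as $\gamma$-BIFR, with no guarantee of optimality. We show that the amplified problem is also convex up to a vanishing loss, and we locate the point where this fails. Consider Balls-in-Bins sampling with $b$ batches per epoch, any workload, any number of epochs, and fixed $\varepsilon,c>0$. For $\delta\le b^{-1-c}$, a convex program gives a mechanism whose amplified RMSE is at most $1+O(\log\log b/\log b)$ times that of every nonnegative factorization. It is solvable in time polynomial in the number of iterations and $1/\delta$. For quasi-polynomially small $\delta$, the $(\varepsilon,\delta)$ constraint is exactly convex, and any ratio $1+\eta$ is attainable. If $\delta$ may be as large as $b^{-1+c}$, no constant ratio is attainable in polynomial time, under an exponential-time hypothesis for 3SAT. The main tool is a second-order form of Kahane's inequality that holds for every sampling scheme.

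## 1 Introduction

Models trained on sensitive data are commonly protected by differential privacy (Dwork et al., 2006). The standard algorithm, DP-SGD (Abadi et al., 2016), adds independent Gaussian noise to clipped gradients. Two ideas lower the cost of this noise. The *matrix factorization mechanism* correlates it across iterations, so that later noise cancels earlier noise. *Amplification by subsampling* forms batches at random, so that less noise is needed.

For the first idea alone, the design problem is well understood. Privacy and error are convex in the Gram matrix of the strategy, so the optimum can be computed (Denisov et al., 2022; Choquette-Choo et al., 2023).

Combining the two ideas appeared to destroy this structure. Choquette-Choo et al. (2025) gave a near-exact accountant for nonnegative strategies under Balls-in-Bins sampling, a scheme also proposed by Chua et al. (2025). They optimized Toeplitz strategies by gradient descent through this accountant. Kalinin et al. (2026b) then introduced $\gamma$-BIFR, a one-parameter family that contains BISR (Kalinin et al., 2025) and DP-$\lambda$CGD (Kalinin et al., 2026a). In their comparison at $\varepsilon=1$, tuning $\gamma$ and the bandwidth gave a lower amplified RMSE than gradient descent (22.41 against 22.80). They pointed out that nothing guarantees global convergence of the latter. McKenna and Ganesh (2026) likewise use a one-parameter family for their new sampling schemes. To our knowledge, no efficient algorithm was known to approach the amplified optimum.

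In this paper we give one. There are two obstacles. First, the accountant needs a nonnegative triangular strategy, which is not a convex condition on its Gram matrix. We remove this obstacle by enlarging the class of mechanisms. Second, $\delta$ is not a convex function of the Gram matrix. We prove that a weighted integral of $\delta$ over $\varepsilon$ always is, and that this integral loses almost nothing when $\delta$ is well below $1/b$. This is the natural side of the threshold, since $\delta$ is normally smaller than the inverse of the dataset size.

**Contributions.**

- We define a convex class of mechanisms that contains all nonnegative factorizations and has the same accountant under adaptive gradients; see Lemma 1.
- We prove that the integrated privacy profile and the Rényi divergence are convex in the Gram matrix for every sampling scheme. On an explicit region, so is $\delta$ itself; see Theorem 2.
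- We approximate the globally optimal Balls-in-Bins amplified RMSE within $1+o(1)$ below $\delta\approx1/b$, and rule out every constant ratio above it; see Theorems 3 and 4.
- We extend the convex program to general sampling schemes, with a loss in $\delta$; see Theorem 5.

## 2 Background

**Definition 1 (Approximate Differential Privacy).** A randomized algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in U]\le e^\varepsilon\Pr[M(D')\in U]+\delta$ for all events $U$ and all neighboring datasets $D,D'$.

Here two datasets are neighbors if one arises from the other by zeroing out one example. Training has $n$ iterations and clipping norm $1$. Row $t$ of $G\in\mathbb R^{n\times d}$ is the sum of the clipped gradients in batch $t$, and may depend on earlier outputs. The *workload* $A$ is an invertible lower triangular matrix with rows $A_t^\top$, for example the prefix-sum matrix $E$.

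A factorization $A=BC$ releases $A(G+C^{-1}Z)$, where $Z$ has independent standard Gaussian entries. We absorb the noise multiplier into the strategy $C$. The RMSE is then $\|B\|_F/\sqrt n$. It is called the *amplified RMSE* when $C$ is scaled to meet a target $(\varepsilon,\delta)$ under subsampling.

A *sampling scheme* gives each example, independently, a participation pattern $\pi_i\in\{0,1\}^n$ with probability $w_i>0$. In *Balls-in-Bins* with $k$ epochs, $n=kb$. The patterns are the indicators of the $b$ residue classes modulo $b$, and $w_i=1/b$.

For a matrix $K\succeq0$ indexed by patterns, choose vectors with $v_i\cdot v_j=K_{ij}$ and put
$$Q=\mathcal N(0,I),\qquad P_i=\mathcal N(v_i,I),\qquad P=\sum_i w_iP_i .$$
The likelihood ratio, the privacy loss and the posterior of the pattern are
$$L(y)=\sum_i w_ie^{v_i\cdot y-K_{ii}/2},\qquad \ell=\log L,\qquad \mu_i(y)=\frac{w_ie^{v_i\cdot y-K_{ii}/2}}{L(y)} .$$
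The *privacy profile* depends only on $K$:
$$\delta_t(K)=\mathbb E_Q(L-e^t)_+=\max_{0\le f\le1}\big(\mathbb E_Pf-e^t\,\mathbb E_Qf\big)=\int_t^\infty e^s\,Q(\ell>s)\,ds. \tag{1}$$

**Theorem 1 (Accounting for nonnegative strategies; Choquette-Choo et al., 2024, Lemma 4.5, and 2025, Lemma 3.2).** *Let $C$ be invertible, lower triangular and entrywise nonnegative, and let $K_{ij}=\pi_i^\top C^\top C\pi_j$. The mechanism is $(\varepsilon,\delta)$-DP for all adaptive gradients if and only if $\delta_\varepsilon(K)\le\delta$ and $\mathbb E_Q(1-e^\varepsilon L)_+\le\delta$.*

The accountant estimates these two quantities from $\Omega(1/\delta)$ samples. We therefore allow running time polynomial in $1/\delta$, counting real arithmetic operations and Gaussian samples. Our algorithms are randomized and never see the data. Their running time is polynomial in the logarithm of the inverse failure probability.

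We write $\Phi$ for the standard normal distribution function. For $\varepsilon>0$ and $\delta\le1/4$, we set
$$\Lambda=\varepsilon+\log\frac1\delta,\qquad h=\frac{\varepsilon}{12\Lambda},\qquad \rho=\Lambda+\frac1h .$$
Thus $\Lambda\ge1$, $h\le1/12$ and $\rho\ge12$.

## 3 A Convex Program for Amplified Factorization

Row $c_t^\top$ of a strategy contributes the matrix $c_tc_t^\top$ to the information released about $G$. We drop the requirement that this matrix have rank one.

**Definition 2 (Design).** Fix a bandwidth $1\le p\le n$. A *design* is a sequence $\mathbf X=(X_1,\dots,X_n)$ of positive semidefinite, entrywise nonnegative $n\times n$ matrices, where $X_t$ is supported on the rows and columns in $\{t-p+1,\dots,t\}$. With $X_{\le t}=\sum_{s\le t}X_s$, put
$$K(\mathbf X)_{ij}=\pi_i^\top X_{\le n}\pi_j,\qquad \mathcal E(\mathbf X)^2=\frac1n\sum_{t=1}^nA_t^\top X_{\le t}^\dagger A_t .$$
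A term is $+\infty$ if $A_t$ is not in the range of $X_{\le t}$. The design is *$(\varepsilon,\delta)$-private* if $\delta_\varepsilon(K(\mathbf X))\le\delta$. We write $\mathrm{OPT}$ for the infimum of $\mathcal E$ over private designs.

The associated mechanism computes $y_t=X_t^{1/2}G+Z_t$ at time $t$, with fresh standard Gaussian noise $Z_t$. It outputs the least-squares estimate $A_t^\top X_{\le t}^\dagger\sum_{s\le t}X_s^{1/2}y_s$ of $A_t^\top G$.

**Lemma 1 (Properties of designs).**

1. *Designs form a convex cone. The function $\mathcal E^2$ is convex, is homogeneous of degree $-1$, and does not increase when a design is added.*
2. *If $C\ge0$ is invertible, lower triangular and $p$-banded, then $X_t=c_tc_t^\top$ is a design with $X_{\le n}=C^\top C$ and $\mathcal E=\|AC^{-1}\|_F/\sqrt n$.*
3. *The mechanism of a private design with $\mathcal E<\infty$ is $(\varepsilon,\delta)$-DP under adaptive gradients. It is the mechanism of a lower triangular factorization $A=BC$ with RMSE $\mathcal E$.*

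Hence, for $p=n$, $\mathrm{OPT}$ is at most the amplified RMSE of every nonnegative strategy. This includes $\gamma$-BIFR and $\gamma$-BFR for all parameters, and non-Toeplitz strategies. The strategy in part 3 may have negative entries; the design certifies its privacy. For $A=E$, the estimate is a Kalman filter on the last $p$ gradients and the sum of the earlier ones, so it needs $O(p)$ buffers.

It remains to deal with the privacy constraint.

**Definition 3 (Integrated profile).** $\displaystyle J_t(K)=\int_t^\infty(1-e^{t-s})\,\delta_s(K)\,ds.$

**Theorem 2 (Convexity).** *For every sampling scheme, the following functions of $K$ are convex:*

1. *$J_t(K)$ on $\{K\succeq0\}$, for every $t$;*
2. *the Rényi divergence $D_\alpha(P\|Q)$ on $\{K\succeq0\}$, for every real $\alpha>1$;*
3. *$\delta_\varepsilon(K)$ on $\{K\succeq0:\ \max_iK_{ii}\le\min(\varepsilon,\varepsilon^2)/50\}$, for every $\varepsilon>0$.*

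All three parts come from one identity. Given a symmetric direction $\Delta$, decompose it under the posterior as
$$\Delta_{ij}=a+u_i+u_j+c_{ij},\qquad a=\mu^\top\Delta\mu,\qquad u_i=(\Delta\mu)_i-a .$$
Put $\|u\|^2=\sum_i\mu_iu_i^2$ and $\|c\|^2=\sum_{ij}\mu_i\mu_jc_{ij}^2$. These are functions of $y$.

**Lemma 2 (Derivatives in the Gram matrix).** *Let $\varphi$ be smooth on $(0,\infty)$, with $\varphi$ and its derivatives bounded by polynomials in $x$ and $1/x$. Define $\chi$ by $\chi(\log x)=x\varphi''(x)$. Along any segment $K+\theta\Delta$ of positive semidefinite matrices,*
$$\frac{d}{d\theta}\mathbb E_Q\varphi(L)=\frac12\,\mathbb E_P\big[\chi(\ell)\,a\big], \tag{2}$$
$$\frac{d^2}{d\theta^2}\mathbb E_Q\varphi(L)=\frac14\,\mathbb E_P\Big[(\chi''+\chi')(\ell)\,a^2+4\chi'(\ell)\,\|u\|^2+2\chi(\ell)\,\|c\|^2\Big]. \tag{3}$$

The weight in Definition 3 is the solution of $\chi''+\chi'=$ (point mass at $t$) that vanishes to the left of $t$. It makes all three coefficients in (3) nonnegative.

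**Comparison with earlier results.** Equation (2) is the usual proof of Kahane's (1985) inequality, which says that $\mathbb E_Q\varphi(L)$ is entrywise nondecreasing in $K$ for convex $\varphi$. The case $\chi\equiv1$ of (3) corresponds to the known concavity of mutual information in Gaussian channels; see Payaró and Palomar (2009). For integer $\alpha$, Theorem 2(2) is visible from the multinomial expansion of $L^\alpha$; see Schuchardt and Kalinin (2026) for Rényi accounting in this setting. Replacing a tail probability by an integrated tail is a standard idea for chance constraints (Nemirovski and Shapiro, 2006). There, convexity holds sample by sample. Here the variable is a covariance matrix, and convexity appears only in expectation.

### 3.1 Balls-in-Bins Sampling

Our program is
$$\text{minimize }\ \mathcal E(\mathbf X)^2\quad\text{over designs with}\quad J_{\varepsilon-h}(K(\mathbf X))\le h^2\delta/6 . \tag{4}$$

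> **Algorithm 1: Amplified factorization by convex optimization**
>
> **Require:** workload $A$, number of bins $b$, bandwidth $p$, target $(\varepsilon,\delta)$.
>
> 1. Solve (4), allowing the constraint to be exceeded by a factor of $2$. A sample $y\sim P$ gives the unbiased constraint gradient $\frac12(1-e^{\varepsilon-h-\ell(y)})_+\,mm^\top$, where $m=\sum_i\mu_i(y)\pi_i$.
> 2. Let $B$ be the Cholesky factor of the covariance of the design's output noise.
> 3. Return $B$ and $C=B^{-1}A$.

**Theorem 3 (Global optimality).** *Consider Balls-in-Bins sampling with any workload, number of epochs and bandwidth, and let $\delta\le1/(4b)$.*

1. *Algorithm 1 runs in time $\mathrm{poly}(n,\varepsilon,1/\varepsilon,1/\delta)$ and returns an $(\varepsilon,\delta)$-DP mechanism. Its RMSE is at most $(1+\eta)\,\mathrm{OPT}$ whenever*
$$\eta:=\frac{28\log\rho}{\log(1/(b\delta))}\le\frac12 .$$
2. *Let $z_*=(\varepsilon+\log2b)\sqrt{50/\min(\varepsilon,\varepsilon^2)}$. If $\delta\le\Phi(-z_*)/(2b)$, the private designs form a convex set, so every local minimum of $\mathcal E$ of finite value is global. For every $\eta\in(0,1)$, a private design with $\mathcal E\le(1+\eta)\,\mathrm{OPT}$ can be found in time $\mathrm{poly}(n,\varepsilon,1/\varepsilon,1/\delta,1/\eta)$.*

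For fixed $\varepsilon$ and $\delta\le b^{-1-c}$, we have $b\delta\le\delta^{c/(1+c)}$. The ratio in part 1 is then
$$1+O\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\le1+O\Big(\frac{\log\log b}{\log b}\Big),$$
uniformly in $A$, $k$ and $p$. The condition in part 2 holds once $\log(1/\delta)$ exceeds a constant multiple of $\log^2(2b)$.

Some condition on $\delta$ is necessary. Take $k=1$ and $1/b\le\delta<1$. A design that measures a single bin is private however accurate the measurement is. The average of $b$ such designs reveals every bin and is not private. This failure of convexity is a computational barrier.

**Theorem 4 (Hardness above $1/b$).** *Assume that, for every $\tau>0$, 3SAT on $N$ variables has no randomized $O(2^{N^{1-\tau}})$-time algorithm. Fix $\varepsilon,c>0$ and $R\ge1$. Then no randomized polynomial-time algorithm finds an $(\varepsilon,\delta)$-DP factorization with RMSE at most $R\cdot\mathrm{OPT}$ on all Balls-in-Bins instances with $k=1$, $p=n$ and $1/(2b)\le\delta\le b^{-1+c}$.*

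The assumption is the randomized form of the Almost-ETH of Manurangsi (2026). The workload is part of the input, as in Theorem 3.

### 3.2 Other Sampling Schemes

Lemma 1 and Theorem 2 hold for all schemes, including Poisson subsampling. In this generality we measure the loss in $\delta$.

**Theorem 5 (General schemes).** *Suppose every pattern has at most $k$ participations, and every iteration belongs to the pattern with probability at least $4\delta$. The convex set*
$$\{\mathbf X:\ J_{\varepsilon-h}(K(\mathbf X))\le22k^2\Lambda\delta\}$$
*contains all $(\varepsilon,\delta)$-private designs. All its members are $(\varepsilon,R\delta)$-private, where $R=O(k^2\Lambda^3/\varepsilon^2)$.*

*If patterns can be sampled and $\ell$ and $m$ can be evaluated in polynomial time, then an $(\varepsilon,2R\delta)$-private design with $\mathcal E\le(1+\eta)\,\mathrm{OPT}$ can be found in time $\mathrm{poly}(n,\varepsilon,1/\delta,1/\eta)$.*

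When participations are at least $p$ apart, each term of $L$ is $w_i$ times a product of one factor per participation. The recurrences of Dong and Ganesh (2026) and McKenna and Ganesh (2026) then evaluate $L$ for their schemes, and differentiating them gives $m$.

**Size of the loss.** The constants in Theorems 3 and 5 are not optimized, and the optimality bounds are uninformative at, say, $\delta=10^{-5}$. Against a competitor with a regular profile the loss is small at every $\delta$. Suppose that
$$\delta_s(K)\le\delta e^{-\lambda(s-\varepsilon)}\quad\text{for all }s .$$
This holds for some $\lambda>0$ if the competitor is private and its profile is log-concave. With $h'=2/\lambda$, integration gives $J_{\varepsilon-h'}(K)\le\frac{e^2}{2}\cdot\frac{h'^2\delta}{2+h'}$. By Lemma 5 below, every design satisfying this convex constraint is $(\varepsilon,3.7\delta)$-private.

## Conclusion and Future Directions

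For $\delta$ well below $1/b$, a single convex program asymptotically matches every factorization covered by the Balls-in-Bins accountant. For smaller $\delta$ the problem is exactly convex. Slightly above $1/b$ it is hard to approximate.

We have not run experiments, and our solver is not designed for large $n$. A scalable solver for (4) would show how much room is left beyond $\gamma$-BIFR. We do not know whether exact convexity extends to $\delta=b^{-O(1)}$. It is also open whether one can optimize globally over banded inverse strategies, or compete with all signed strategies.

## A Proofs

We first prove the convexity statements (A.1 and A.2). We then compare $J_t$ with $\delta_t$ (A.3) and verify the properties of designs (A.4). These give the approximation guarantees (A.5). The hardness reduction comes last (A.6).

We use two classical inequalities.

- **Ehrhard (1983).** For convex sets $U,V$ and $\theta\in[0,1]$,
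$$\Phi^{-1}\big(Q(\theta U+(1-\theta)V)\big)\ge\theta\,\Phi^{-1}(Q(U))+(1-\theta)\,\Phi^{-1}(Q(V)).$$
- **Nelson (1973).** If $f(y)=\Pr_{z\sim Q}[\theta y+\sqrt{1-\theta^2}\,z\in U]$ for a measurable set $U$, then $\mathbb E_Qf^2\le Q(U)^{2/(1+\theta^2)}$.

For $x,s\ge0$ we also use $\Phi(-x)\le e^{-x^2/2}$, $\Phi(-x-s)\le e^{-sx}\Phi(-x)$ and $\Phi'(x)/\Phi(-x)\le x+1$.

For a bounded weight $\chi\ge0$ that vanishes on a left half-line, write $F_\chi(K)=\int\chi(s)\delta_s(K)\,ds$. Then $F_\chi=\mathbb E_Q\varphi(L)$ for $\varphi(x)=\int\chi(s)(x-e^s)_+\,ds$. This $\varphi$ satisfies $x\varphi''(x)=\chi(\log x)$, as in Lemma 2.

### A.1 Derivatives in the Gram Matrix

*Proof of Lemma 2.* Put $q_i=w_ie^{v_i\cdot y-K_{ii}/2}$, so that $L=\sum_iq_i$ and $q=L\mu$. Under $Q$, the vector $(v_i\cdot y)_i$ is centered Gaussian with covariance $K$. Gaussian interpolation gives
$$\frac d{d\theta}\mathbb E_Qf(q)=\mathbb E_Q\mathcal Lf(q),\qquad \mathcal L=\frac12\sum_{ij}\Delta_{ij}q_iq_j\partial_i\partial_j .$$
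There is no first-order term, because it cancels against the derivative of $-K_{ii}/2$.

Now $\mathcal L\varphi(L)=\frac12\varphi''(L)\,q^\top\Delta q=\frac12L\chi(\ell)a$. Since $dP=L\,dQ$, this is (2). Applying $\mathcal L$ again gives
$$4\mathcal L^2\varphi(L)=\varphi^{(4)}(L)(q^\top\Delta q)^2+4\varphi'''(L)\sum_iq_i(\Delta q)_i^2+2\varphi''(L)\sum_{ij}q_iq_j\Delta_{ij}^2 .$$
We have $\sum_i\mu_iu_i=0$ and $\sum_j\mu_jc_{ij}=0$. Hence
$$\sum_i\mu_i(\Delta\mu)_i^2=a^2+\|u\|^2,\qquad\sum_{ij}\mu_i\mu_j\Delta_{ij}^2=a^2+2\|u\|^2+\|c\|^2 .$$
Also $L^2\varphi'''=\chi'-\chi$ and $L^3\varphi^{(4)}=\chi''-3\chi'+2\chi$. Therefore $4\mathcal L^2\varphi(L)/L$ equals
$$(\chi''-3\chi'+2\chi)a^2+4(\chi'-\chi)(a^2+\|u\|^2)+2\chi\,(a^2+2\|u\|^2+\|c\|^2).$$
Collecting terms gives (3). $\square$

*Proof of Theorem 2, parts 1 and 2.* Let $\omega$ be a smooth, compactly supported probability density. Let $\chi$ be its convolution with $s\mapsto(1-e^{t-s})_+$. Then $\chi\ge0$, $\chi'\ge0$ and $\chi''+\chi'=\omega(\cdot-t)\ge0$. By (3), the function $F_\chi=\int\omega(s)J_{t+s}\,ds$ is convex. As the support of $\omega$ shrinks to $0$, it converges pointwise to $J_t$.

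For part 2, take $\varphi(x)=x^\alpha$, so that $\chi(s)=\alpha(\alpha-1)e^{(\alpha-1)s}$. For $Y(\theta)=\mathbb E_QL^\alpha$, Lemma 2 gives
$$Y'=\tfrac12\alpha(\alpha-1)\,\mathbb E_Q[L^\alpha a],\qquad Y''\ge\tfrac14\alpha^2(\alpha-1)^2\,\mathbb E_Q[L^\alpha a^2].$$
Cauchy–Schwarz gives $YY''\ge(Y')^2$. So $D_\alpha=\log Y/(\alpha-1)$ is convex. $\square$

### A.2 Exact Convexity of the Privacy Profile

*Proof of Theorem 2, part 3.* Let $S=\min(\varepsilon,\varepsilon^2)/50$. Fix a smooth $\chi\ge0$ with compact support in $(\varepsilon,\infty)$. We show that (3) is nonnegative whenever $\max_iK_{ii}\le S$. Then $F_\chi$ is convex on this region, and so is $\delta_\varepsilon$, which is a pointwise limit of such functions. The plan is to move all derivatives off $\chi$ and check that the resulting integrand is pointwise nonnegative.

*Step 1: Differentiation along $\nabla\ell$.* Write $\langle f\rangle=\sum_i\mu_if_i$. Let $\bar v=\langle v\rangle=\nabla\ell$ and $r=\|\bar v\|^2$. Let $H=\nabla^2\ell$, the covariance of $v_i$ under $\mu$. Since $r+\operatorname{tr}H=\langle K_{ii}\rangle\le S$, we have $r\le S$ and $0\preceq H\preceq SI$. Define
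$$D=\bar v\cdot\nabla,\qquad\xi_i=(v_i-\bar v)\cdot\bar v,\qquad\tilde\xi_i=(v_i-\bar v)\cdot H\bar v,\qquad V=\langle\xi^2\rangle=\bar v^\top H\bar v .$$
Direct differentiation gives
$$D\ell=r,\qquad D\mu_i=\mu_i\xi_i,\qquad Dr=2V,\qquad D\xi_i=\tilde\xi_i-V .$$
Moreover,
$$\langle\xi\rangle=\langle\tilde\xi\rangle=0,\qquad|\xi_i|\le2S,\qquad V\le Sr,\qquad\langle\tilde\xi^2\rangle=\bar v^\top H^3\bar v\le S^3r. \tag{5}$$

*Step 2: Integration by parts.* Let $\kappa=\langle\log(\mu/w)\rangle\ge0$. The definition of $\mu$ gives $y\cdot\bar v=\ell+\kappa+\frac12\langle K_{ii}\rangle$. The density of $P$ is proportional to $e^{\ell-\|y\|^2/2}$, so
$$\mathbb E_P[Df]=\mathbb E_P\big[(y\cdot\bar v-r-\operatorname{tr}H)f\big]=\mathbb E_P\big[(\ell+\kappa-\tfrac12\langle K_{ii}\rangle)f\big].$$
Put $\nu=2V/r\in[0,2S]$ and $\lambda=\ell+\kappa-\frac12\langle K_{ii}\rangle+\nu$. Applying the last identity to $\chi(\ell)f/r$ gives
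$$\mathbb E_P[\chi'(\ell)f]=\mathbb E_P[\chi(\ell)\,Tf],\qquad Tf=\frac{\lambda f-Df}{r}.$$
The same holds with $\chi'$ in place of $\chi$. These steps are justified because, on $\{\ell\ge\varepsilon\}$, convexity gives $\varepsilon\le\ell(y)-\ell(0)\le\|y\|\sqrt r$. All integrands therefore have polynomial growth.

So (3) equals $\frac14\mathbb E_P[\chi(\ell)\,\mathcal I]$, where $\mathcal I=T^2(a^2)+T(a^2)+4T(\|u\|^2)+2\|c\|^2$. Since $Dr=\nu r$,
$$r^2T^2f=(\lambda^2+\nu\lambda-D\lambda)f-(2\lambda+\nu)Df+D^2f .$$
Hence
$$\begin{aligned}r^2\mathcal I={}&\big(\lambda^2+(\nu+r)\lambda-D\lambda\big)a^2-2(2\lambda+\nu+r)\,a\,Da+2(Da)^2+2a\,D^2a\\&+4\lambda r\|u\|^2-4r\,D\|u\|^2+2r^2\|c\|^2 .\end{aligned} \tag{6}$$

*Step 3: Bounding $D\lambda$.* Fix a point with $\ell\ge\varepsilon$. There $\lambda\ge0.99\varepsilon+\kappa$, so
$$S\le\lambda/49,\qquad S\le\lambda^2/49,\qquad\kappa\le\lambda .$$
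We bound the terms of $D\lambda$ using (5).

- $D\ell=r\le S$.
- $D\kappa=\langle\xi\log(\mu/w)\rangle\le2S(\kappa+1)$. Here we used $\mu_i\log(w_i/\mu_i)\le w_i/e$, which gives $\langle|\log(\mu/w)|\rangle\le\kappa+2/e$.
- $|D\langle K_{ii}\rangle|=|\langle K_{ii}\xi_i\rangle|\le S\sqrt V\le S^2$.
- $DV=\langle\xi^3\rangle+2\langle\xi\tilde\xi\rangle\le4S^2r$, so $D\nu=2DV/r-\nu^2\le8S^2$.

Together these give $D\lambda\le3S+2S\kappa+9S^2\le\lambda^2/9$.

*Step 4: The remaining terms.* Put $e_i=\sum_jc_{ij}\mu_j\xi_j$. Then $\langle e^2\rangle\le\|c\|^2V$ and $Du_i=e_i-\langle u\xi\rangle$. It follows that
$$Da=2\langle u\xi\rangle,\qquad D^2a=2\big(\langle u\xi^2\rangle+\langle e\xi\rangle+\langle u\tilde\xi\rangle\big),\qquad D\|u\|^2=\langle u^2\xi\rangle+2\langle ue\rangle .$$
Set $x_1=\lambda|a|$, $x_2=\sqrt{\lambda r}\,\|u\|$ and $x_3=r\|c\|$. By (5) and Cauchy–Schwarz,
$$\begin{aligned}|Da|&\le2\sqrt{Sr}\,\|u\|\le\tfrac27x_2,\\|D^2a|&\le6S^{3/2}\sqrt r\,\|u\|+2Sr\|c\|\le\lambda\big(\tfrac6{343}x_2+\tfrac2{49}x_3\big),\\r\,\big|D\|u\|^2\big|&\le2Sr\|u\|^2+2\sqrt S\,r^{3/2}\|u\|\|c\|\le\tfrac2{49}x_2^2+\tfrac27x_2x_3 .\end{aligned}$$
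Substitute these bounds in (6), use $0\le\nu+r\le3\lambda/49$, and drop $2(Da)^2$. This gives
$$r^2\mathcal I\ge\tfrac89x_1^2+3x_2^2+2x_3^2-\tfrac54x_1x_2-\tfrac1{10}x_1x_3-\tfrac87x_2x_3 .$$
The right side is nonnegative, since $x_ix_j\le(x_i^2+x_j^2)/2$. $\square$

### A.3 Bounds on the Privacy Profile

The first lemma collects two auxiliary consequences of Ehrhard's inequality. Its reduction to one dimension is standard; see Paouris and Valettas (2018) and Fernández-Unzueta et al. (2025). The bound $\vartheta'\le1$ in its proof is a one-dimensional relative of Caffarelli's (2000) contraction theorem.

**Lemma 3.** *For every $K\succeq0$ and $\varepsilon>0$:*

1. *$\mathbb E_Q(1-e^\varepsilon L)_+\le\delta_\varepsilon(K)$.*
2. *If $\delta_\varepsilon(K)\le\delta\le1/4$, then $\delta_{\varepsilon-2h}(K)\le7\delta$.*

*Proof.* The case $K=0$ is trivial. Otherwise $\ell$ is convex, analytic and nonconstant, so it is unbounded above and its law has no atoms. By Ehrhard's inequality, $\zeta(t)=\Phi^{-1}(Q(\ell\le t))$ is concave. It is an increasing bijection from $(\inf\ell,\infty)$ to $\mathbb R$, and its inverse $\psi$ is convex. The variable $W=\zeta(\ell)$ is standard normal under $Q$ and has density $e^{\psi}\Phi'$ under $P$.

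(1) Let $\vartheta(x)=\Phi^{-1}(P(W\le x))$. We claim that $\vartheta'\le1$. Fix $x$ and a subgradient $s$ of $\psi$ at $x$. The density of $W$ under $P$ is at least $\beta\,\Phi'(\cdot-s)$, where $\beta=e^{\psi(x)}\Phi'(x)/\Phi'(x-s)$. Thus $\beta\le1$, and $P(W\le x)=\beta\,\Phi(x-s)+(1-\beta)\beta'$ for some $\beta'\in[0,1]$. The function $\Phi'\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. Hence
$$\Phi'(\vartheta(x))\ge\beta\,\Phi'(x-s)=e^{\psi(x)}\Phi'(x)=\Phi'(\vartheta(x))\,\vartheta'(x),$$
which proves the claim.

The left side of part 1 is the supremum over $x$ of $f_-(x)=\Phi(x)-e^\varepsilon\Phi(\vartheta(x))$. The right side is the supremum of $f_+(x)=\Phi(-\vartheta(x))-e^\varepsilon\Phi(-x)$. There are two cases.

- If $x\le-\vartheta(x)$, put $x'=-\vartheta(x)$. The claim gives $\vartheta(x')\le\vartheta(x)+x'-x=-x$. So $f_+(x')\ge f_-(x)$.
- If $x>-\vartheta(x)$, then $f_+(x)-f_-(x)=(e^\varepsilon-1)\big(\Phi(\vartheta(x))-\Phi(-x)\big)\ge0$.

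(2) Jensen's inequality gives $\psi(0)\le\mathbb E_Q\ell\le0$, so $\zeta(0)\ge0$. By (1), $Q(\ell>\varepsilon+h)\le q$, where $q=\delta e^{-\varepsilon}/h$. We claim that $Q(\ell>\varepsilon-2h)\le eq$.

If $q\ge1/2$, this follows from $\zeta(0)\ge0$. Otherwise write $q=\Phi(-x)$, so that $0<x\le\sqrt{2\Lambda}$. Concavity and $\zeta(0)\ge0$ give
$$\zeta(\varepsilon-2h)\ge\frac{\varepsilon-2h}{\varepsilon+h}\,\zeta(\varepsilon+h)\ge\Big(1-\frac1{4\Lambda}\Big)x .$$
Hence $Q(\ell>\varepsilon-2h)\le q\exp\big(x(x+1)/(4\Lambda)\big)\le eq$. By (1) again, $\delta_{\varepsilon-2h}(K)\le\delta+2he^\varepsilon\cdot eq\le7\delta$. $\square$

**Lemma 4 (Diagonal bounds).** *Let $\mathbf X$ be an $(\varepsilon,\delta)$-private design and $K=K(\mathbf X)$.*

1. *If iteration $t$ belongs to the pattern with probability at least $4\delta$, then $(X_{\le n})_{tt}\le2\Lambda$.*
2. *For Balls-in-Bins with $\delta\le1/(4b)$, we have $K_{ii}\le2\Lambda$. If moreover $2b\delta=\Phi(-z)$ with $z>0$, then $\sqrt{K_{ii}}\le(\varepsilon+\log2b)/z$.*

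*Proof.* (1) Write $X=X_{\le n}$ and take $v_i=X^{1/2}\pi_i$. We may assume $X_{tt}>0$. Consider the event $\{(X^{1/2}y)_t\ge X_{tt}\}$. If $\pi_i$ contains $t$, then $(X\pi_i)_t\ge X_{tt}$, so the event has $P_i$-probability at least $1/2$. Thus $\delta\ge2\delta-e^\varepsilon\Phi(-\sqrt{X_{tt}})$, which gives $X_{tt}\le2\Lambda$.

(2) Assume $s=\sqrt{K_{ii}}>0$. The event $\{v_i\cdot y\ge s(s+x)\}$ gives
$$\delta\ge\Phi(-x)/b-e^\varepsilon\Phi(-x-s).$$
Taking $x=0$ gives the first bound. Taking $x=z$ gives $\delta\ge2\delta-2b\delta e^{\varepsilon-sz}$, which is the second. $\square$

**Lemma 5 (Comparing $J$ and $\delta$).** *For $h'>0$, we have $\delta_\varepsilon(K)\le\frac{2+h'}{h'^2}J_{\varepsilon-h'}(K)$. If $\max_iK_{ii}\le S$ and $t,M\ge0$, then $J_t(K)\le M\delta_t(K)+e^{S-M}$.*

*Proof.* The profile is nonincreasing, and $\int_0^{h'}(1-e^{-s})\,ds=h'-1+e^{-h'}\ge h'^2/(2+h')$. This gives the first bound. For the second, note that
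$$\delta_s(K)\le P(\ell>s)\le e^{-s}\,\mathbb E_PL=e^{-s}\sum_{ij}w_iw_je^{K_{ij}}\le e^{S-s}.$$
Use this for $s>M$, and use $\delta_s\le\delta_t$ for $t\le s\le M$. $\square$

The next lemma is where $\delta\ll1/b$ is needed. It shows that slightly more noise pays for all the logarithmic factors lost above.

**Lemma 6 (Rescaling).** *Consider Balls-in-Bins with $\delta\le1/(4b)$ and $\eta\le1/2$, where $\eta$ is as in Theorem 3(1). If $\mathbf X$ is $(\varepsilon,\delta)$-private, then $(1-\eta)\mathbf X$ is feasible for (4).*

*Proof.* Let $K=K(\mathbf X)$, $\theta=\sqrt{1-\eta}$ and $t=\varepsilon-h$. Primes refer to $K'=\theta^2K$, with vectors $\theta v_i$. The channel $y\mapsto\theta y+\sqrt\eta\,z$, with $z\sim Q$, maps $P_i$ to $P_i'$ and preserves $Q$. So $\delta_s(K')\le\delta_s(K)$ for all $s$.

Let $U=\{\ell'>t\}$ be the optimal test for $\delta_t(K')$. By Lemma 3(2),
$$(1-e^{-h})P'(U)\le P'(U)-e^{t-h}Q(U)\le7\delta .$$
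Since $h\le1/12$, this gives $P'(U)\le8\delta/h$. Hence $P_i'(U)\le8b\delta/h$ for every $i$.

Let $f(y)=\Pr_z[\theta y+\sqrt\eta\,z\in U]$. Then $\mathbb E_Pf-e^t\,\mathbb E_Qf=\delta_t(K')$. Nelson's inequality, applied to the set $U-\theta v_i$, gives
$$\mathbb E_{P_i}f^2\le P_i'(U)^{2/(2-\eta)}\le P_i'(U)^{1+\eta/2}.$$
Averaging over $i$ gives $\mathbb E_Pf^2\le(8\delta/h)(8b\delta/h)^{\eta/2}$.

For $R>0$, use the test $\min(1,Rf)$ in (1). It lies between $Rf-R^2f^2/4$ and $Rf$. Therefore
$$R\,\delta_t(K')-\tfrac14R^2\,\mathbb E_Pf^2\le\delta_t(K)\le7\delta .$$
Optimize over $R$ and use $(b\delta)^{\eta/4}=\rho^{-7}$ to get
$$\delta_t(K')\le\sqrt{7\delta\,\mathbb E_Pf^2}\le\sqrt7\,(8/h)^{3/4}(b\delta)^{\eta/4}\,\delta\le13\rho^{-6}\delta .$$

By Lemma 4(2), we may apply Lemma 5 with $S=2\Lambda$. Take $M=2\Lambda+\log(12/(h^2\delta))$, which is at most $3\Lambda+1/h\le3\rho$. Since $\rho^5h^2\ge\rho^3\ge1728$,
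$$J_t(K')\le39\rho^{-5}\delta+h^2\delta/12\le h^2\delta/6 .\qquad\square$$

### A.4 Privacy and Error of Designs

*Proof of Lemma 1.* (1) The conditions defining a design are preserved by nonnegative combinations. The properties of $\mathcal E^2$ follow from $A_t^\top X^\dagger A_t=\sup_x(2A_t^\top x-x^\top Xx)$.

(2) Let $C_{[t]}$ consist of the first $t$ rows of $C$, and let $B_t$ hold the first $t$ entries of row $t$ of $AC^{-1}$. Then $X_{\le t}=C_{[t]}^\top C_{[t]}$ and $A_t=C_{[t]}^\top B_t$. Since $C_{[t]}$ has full row rank, $A_t^\top X_{\le t}^\dagger A_t=\|B_t\|^2$.

(3) We show that the whole transcript $(y_t)$ is private. Condition on the patterns of all other examples. Their contributions to $y_t$ are then functions of $y_1,\dots,y_{t-1}$. Subtracting them is a bijection of transcripts, so we may take them to be zero.

The remaining example has gradients $g_s$ with $\|g_s\|\le1$, each determined by $y_1,\dots,y_{s-1}$. If the example is zeroed out, then $y_t=Z_t$. If it has pattern $\pi_i$, then $y_t$ has conditional mean $X_t^{1/2}\operatorname{diag}(\pi_i)\,g$, where $g$ has rows $g_s$. Only rows $s\le t$ matter here. The Gram matrix of these means is determined by the past and satisfies
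$$\tilde K^{(t)}_{ij}=\sum_{s,s'}\pi_i(s)\pi_j(s')(X_t)_{ss'}\,(g_s\cdot g_{s'})\le\pi_i^\top X_t\pi_j=:K^{(t)}_{ij},$$
because $X_t$ is entrywise nonnegative.

Let $\varphi$ be convex and Lipschitz. For positive weights $q$, put
$$\Psi(q,K)=\mathbb E\,\varphi\Big(\sum_iq_ie^{M_i-K_{ii}/2}\Big),\qquad M\sim\mathcal N(0,K).$$
By Kahane's inequality, that is, by (2) and approximation, $\Psi$ is entrywise nondecreasing in $K\succeq0$.

Let $q^{(t)}_i$ be $w_i$ times the likelihood ratio of $y_1,\dots,y_t$ under pattern $i$. Let $K^{(>t)}=\sum_{s>t}K^{(s)}$. Under the zeroed-out dataset,
$$\mathbb E\big[\Psi(q^{(t)},K^{(>t)})\mid y_1,\dots,y_{t-1}\big]=\Psi\big(q^{(t-1)},\tilde K^{(t)}+K^{(>t)}\big)\le\Psi\big(q^{(t-1)},K^{(>t-1)}\big).$$
Iterating gives $\mathbb E\,\varphi(\sum_iq^{(n)}_i)\le\Psi(w,K(\mathbf X))=\mathbb E_Q\varphi(L)$. Take $\varphi(x)=(x-e^\varepsilon)_+$ and $\varphi(x)=(1-e^\varepsilon x)_+$. By Lemma 3(1), both right sides are at most $\delta$. This proves $(\varepsilon,\delta)$-DP.

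Finally, let $\tilde C$ stack the matrices $X_t^{1/2}$, and let $\tilde B$ be the least-squares decoder. The output is $AG+\tilde BZ$, with $\tilde B\tilde C=A$ and $\|\tilde B\|_F^2=n\mathcal E^2$. Since $A$ is invertible, $\tilde B\tilde B^\top$ has an invertible Cholesky factor $B$. Replacing $\tilde B$ by $B$ does not change the law of the noise, and so does not change the law of the adaptive outputs. $\square$

### A.5 Approximation Guarantees

Let $\mathcal D$ be the set of designs with $(X_{\le n})_{tt}\le2\Lambda$ for all $t$. For Theorem 3(2) we also impose the $b$ linear constraints $K_{ii}\le\min(\varepsilon,\varepsilon^2)/50$, which adds a polynomial dependence on $1/\varepsilon$ below.

**Lemma 7 (Solver).** *Let $\chi$ be $(1-e^{t-s})_+$ with $t\ge0$, or a uniform density on an interval in $[0,\infty)$. Suppose that $F=F_\chi(K(\cdot))$ is convex on $\mathcal D$, that patterns can be sampled, and that $\ell$ and $m$ can be evaluated in polynomial time. Given $\beta,\tau,\eta>0$, one can find $\mathbf X\in\mathcal D$ with*
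$$F(\mathbf X)\le\beta+\tau,\qquad\mathcal E(\mathbf X)\le(1+\eta)\inf\{\mathcal E(\mathbf X'):\mathbf X'\in\mathcal D,\ F(\mathbf X')\le\beta\}$$
*in time $\mathrm{poly}(n,\Lambda,\|\chi\|_\infty,1/\tau,1/\eta)$.*

*Proof.* We work in the space of the free entries of the $X_t$. There $\mathcal D$ has polynomial diameter. Its interior contains a ball $\mathcal B$ of inverse polynomial radius, centered at a small multiple of the design that equals $I+\mathbf 1\mathbf 1^\top$ on each support.

By (2) and approximation of $\chi$, the gradient of $F$ in $X_t$ at interior points is the restriction of $\frac12\mathbb E_P[\chi(\ell)mm^\top]$ to the support of $X_t$. Since $m\in[0,1]^n$, $F$ has a polynomial Lipschitz constant.

Also $F=\mathbb E_P\int\chi(s)(1-e^{s-\ell})_+\,ds$. The inner integral is at most $\|\chi\|_\infty\ell_+$. It has a polynomial second moment by the tail bound in the proof of Lemma 5. So polynomially many samples give estimates $\hat F$ and $\hat g$ at $\mathbf X$ such that, with high probability,
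$$|\hat F-F(\mathbf X)|\le\tau/4,\qquad|\langle\hat g-\nabla F(\mathbf X),\mathbf X'-\mathbf X\rangle|\le\tau/4\quad\text{for all }\mathbf X'\in\mathcal D .$$

Run the central-cut ellipsoid method (Grötschel et al., 1988) with the following rule at a center $\mathbf X$.

- If $\mathbf X$ is not interior to $\mathcal D$, cut with a linear or eigenvalue constraint that is violated or tight.
- Otherwise, if $\hat F>\beta+3\tau/4$, cut with $\hat g$. By convexity, this keeps every point of $\mathcal D$ with $F\le\beta+\tau/4$.
- Otherwise $F(\mathbf X)\le\beta+\tau$. Record $\mathbf X$ and cut with the gradient of $\mathcal E^2$.

Let $\mathbf X^*$ nearly attain the infimum. For a suitable inverse polynomial $\theta\le\min(\eta,1)/2$, every point of the ball $(1-\theta)\mathbf X^*+\theta\mathcal B$ is interior to $\mathcal D$ and satisfies $F\le\beta+\tau/4$. By Lemma 1(1), it also satisfies $\mathcal E^2\le\mathcal E(\mathbf X^*)^2/(1-\theta)$.

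After polynomially many steps the ellipsoid has smaller volume than this ball, so some point of the ball has been cut off. Only a cut of the third kind can do this. The center recorded at that step has error at most that of the removed point. We return the best recorded center. $\square$

*Proof of Theorem 3.* For Balls-in-Bins, $\ell$ and $m$ are computed from sums of $b$ terms. By Lemma 4(1), all private designs satisfy $(X_{\le n})_{tt}\le2\Lambda$.

(1) By Theorem 2(1), we may apply Lemma 7 to $J_{\varepsilon-h}$, with $\beta=\tau=h^2\delta/6$ and accuracy $\eta/10$. The output has $J_{\varepsilon-h}\le h^2\delta/3$. It is private by Lemma 5, so its mechanism is $(\varepsilon,\delta)$-DP by Lemma 1(3). If $\eta\le1/2$, Lemma 6 bounds its error by
$$(1+\eta/10)(1-\eta)^{-1/2}\,\mathrm{OPT}\le(1+\eta)\,\mathrm{OPT}.$$

(2) Here $2b\delta=\Phi(-z)$ with $z\ge z_*$. By Lemma 4(2), every private design lies in the region of Theorem 2(3). The private designs are therefore a sublevel set of a convex function on a convex set.

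For the algorithm, let $\tau=\eta\delta/4$ and let $\chi$ be uniform on $[\varepsilon,\varepsilon+\tau]$. The region in Theorem 2(3) grows with $\varepsilon$, so $F_\chi$ is convex on $\mathcal D$. By (1), $t\mapsto\delta_t$ is $1$-Lipschitz, so $F_\chi\le\delta_\varepsilon\le F_\chi+\tau$.

Lemma 7 with $\beta=\delta$ gives a design with $\mathcal E\le(1+\eta/2)\,\mathrm{OPT}$ and $\delta_\varepsilon\le(1+\eta/2)\delta$. Divide this design by $1+\eta/2$. The result is private, by convexity and $\delta_\varepsilon(0)=0$. Its error is at most $(1+\eta/2)^{3/2}\,\mathrm{OPT}\le(1+\eta)\,\mathrm{OPT}$. $\square$

*Proof of Theorem 5.* The set is convex by Theorem 2(1). By Lemma 4(1), a private design lies in $\mathcal D$ and has $K_{ii}\le S:=2k^2\Lambda$. Apply Lemma 5 with $M=S+\log(1/\delta)\le3k^2\Lambda$, together with Lemma 3(2). This gives
$$J_{\varepsilon-h}\le21k^2\Lambda\delta+\delta\le22k^2\Lambda\delta .$$
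Conversely, Lemma 5 shows that every member of the set is $(\varepsilon,R\delta)$-private with $R=66k^2\Lambda/h^2$. The algorithm is Lemma 7 with $\beta=\tau=22k^2\Lambda\delta$. $\square$

### A.6 Hardness

We use Theorem 1 of Manurangsi (2026). Its reduction is deterministic, so it also applies to randomized algorithms under our assumption. For every constant $g$, it rules out a polynomial-time algorithm that, given a graph and an integer $s$, distinguishes the following cases.

- **Yes:** the graph has a clique on $s$ vertices.
- **No:** every set of $s$ vertices spans at most $\binom s2/g$ edges.

*Proof of Theorem 4.* Number the edges $1,\dots,m$ and the vertices $m+1,\dots,q$. Put $m_0=\binom s2$. We may assume that $s\ge2$, that $m\ge m_0$, and that $q$ is large. Set
$$n=b=q^{\lceil\max(4,1/c)\rceil},\qquad\delta=\frac{m-m_0+1/2}{b}.$$
Then $1/(2b)\le\delta\le q/b\le b^{-1+c}$. Let $A$ have diagonal entries $b^{-2}$, entries $A_{ue}=1$ whenever vertex $u$ lies on edge $e$, and zeros elsewhere. It is lower triangular. Since $k=1$, a strategy $C$ has $K=C^\top C$.

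*Yes case.* Fix an $s$-clique and let $\sigma=\frac18\log b$. Define a nonnegative lower triangular $C$ row by row.

- An edge outside the clique has the single entry $b$, on the diagonal.
- A clique vertex has the entry $\sqrt\sigma$ at each incident clique edge, and $\sqrt\sigma\,b^{-2}$ on the diagonal.
- Every other row has the single entry $1/b$, on the diagonal.

In $B=AC^{-1}$, each clique vertex has diagonal entry $1/\sqrt\sigma$. There are at most $b+2m$ other nonzero entries, each at most $1/b$. Hence $\|B\|_F^2\le2s/\sigma=16s/\log b$.

Write $L=L_0+L_1$, where $L_0$ collects the $m-m_0$ edges outside the clique. Then $\mathbb E_QL_0=(m-m_0)/b$ and $\mathbb E_QL_1\le1$. Among the bins of $L_1$, those with index at most $q$ have $K_{ij}\le2\sigma+1$. The others have $K_{ii}=b^{-2}$ and no off-diagonal entries. Therefore
$$\operatorname{Var}_QL_1=b^{-2}\sum_{i,j}(e^{K_{ij}}-1)\le b^{-2}\big(e\,q^2b^{1/4}+1\big)=O(b^{-5/4}),$$
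where the sum runs over the bins of $L_1$. Using $(x-a)_+\le x^2/(4a)$ for $a>0$, we get
$$\delta_\varepsilon(K)\le\frac{m-m_0}{b}+\frac{\operatorname{Var}_QL_1}{4(e^\varepsilon-1)}\le\delta .$$
So $n\,\mathrm{OPT}^2\le16s/\log b$.

*No case.* Let $A=BC$ be any $(\varepsilon,\delta)$-DP factorization, with arbitrary signs. As in A.4, we may take $B$ and $C$ to be square. An example with a constant unit gradient shows that $\delta_\varepsilon(C^\top C)\le\delta$.

Call bin $i$ *exposed* if $K_{ii}\ge32\log b$, and let $j$ be the number of exposed bins. Consider the event that $v_i\cdot y\ge K_{ii}/2$ for some exposed $i$. It has $Q$-probability at most $b^{-3}$ and $P$-probability at least $j(1-b^{-4})/b$. For large $b$, this forces $j\le m-m_0$.

So at least $m_0$ edges are not exposed. Choose $m_0$ of them, and let $s'\ge s$ be the number of vertices they cover. A random set of $s$ of these vertices spans at least $m_0s^2/(2s'^2)$ of the chosen edges in expectation. Hence $s'\ge s\sqrt{g/2}$.

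If vertex $u$ lies on a chosen edge $e$, then $1=A_{ue}\le\|B_{u,\cdot}\|\sqrt{K_{ee}}$. Summing over the $s'$ vertices gives
$$\|B\|_F^2\ge\frac{s\sqrt{g/2}}{32\log b}.$$

The bounds in the two cases differ by the factor $\sqrt{g/2}/512$. For a large constant $g$, this exceeds $R^2$. The error of an $R$-approximate factorization would then distinguish the two cases. $\square$
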